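# Finch: How Much Memory Does It Take to Choose a Cache Admission Expert?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Darwin CDN cache chooses among $K$ admission "experts", each a setting of frequency, size and possibly recency thresholds in front of LRU. It predicts their hit rates with trained models, avoiding the memory cost of shadow caches. We ask how much memory the choice requires on an arbitrary trace, when each request arrives with the attributes that the thresholds test.

The answer depends on the knobs. For frequency and size thresholds, with request counts that are never reset, polylogarithmic memory suffices. For any fixed $\varepsilon,\eta>0$, our randomized one-pass algorithm finds an expert that, given $1+\eta$ times the capacity, loses at most $\varepsilon$ in hit rate to the best expert. For recency thresholds, the same task requires $\Omega(cK)$ bits on a cache of $c$ equal-sized objects, with any constant number of passes and any amount of extra capacity. Shadow caches are then optimal up to a logarithmic factor. Even one recency expert's hit rate cannot be estimated in $o(c)$ bits in the worst case. All our lower bounds are unconditional.

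**CCS CONCEPTS:** • Theory of computation → Streaming algorithms; • Networks → Network performance modeling.

**KEYWORDS:** Content Delivery Networks, Cache Admission, Sketching, Lower Bounds

## 1 INTRODUCTION

A CDN server keeps its most useful objects in a small Hot Object Cache (HOC). An admission policy decides which objects enter, and the right policy changes with the traffic [3]. Darwin [4] treats each setting of the admission knobs as an expert and searches for the best one. Its prototype has a frequency knob and a size knob. Its authors also try a recency knob, and regard further knobs as an easy extension.

The direct way to compare experts is to run a shadow cache for each, which stores object metadata and replays the requests. Darwin considers this too costly in memory. It trains a neural predictor for each ordered pair of experts and passes the predictions to a bandit algorithm. The resulting guarantee assumes that the predictions are unbiased.

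This leaves a basic question: *are the shadow caches necessary if the answer must be right on every trace?* We show that they are unnecessary for frequency and size, and necessary for recency. Our results concern worst-case traces, LRU eviction, and memory beyond the per-object attributes that admission already uses.

1. **Frequency and size need polylogarithmic memory.** Suppose counts are never reset, and fix the hit-rate error $\varepsilon$ and capacity slack $\eta$. Our algorithm, Finch, selects among *all* threshold pairs in one pass with $O(b^3)$ bits, where $b$ is the word length. It needs no training (Theorem 2).
2. **Recency needs a shadow cache per expert.** Selecting among $K\ge2$ recency thresholds in $p$ passes takes $\Omega(cK/p)$ bits, whatever the slack. So does telling a best hit rate of 99% from one of 1%, even for $K=1$ (Theorem 3).
3. **Prediction is harder than selection.** For fixed $\varepsilon\le1/4$ and $\eta$, predicting all hit rates on a square frequency–size grid in one pass takes $\sqrt K$ bits, up to polylogarithmic factors (Theorems 1 and 4).
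4. **The slack is needed.** Without it, one-pass selection among $K$ size thresholds with error $1/10$ takes $\Omega(K)$ bits (Theorem 5).

## 2 BACKGROUND

### 2.1 Traces and Experts

A trace is a sequence of $n$ timestamped requests, fixed in advance. Request $t$ carries four values:

- an object ID $x_t$;
- the object's *size* $z(x_t)$, a fixed positive integer;
- a *count*, the number of requests to $x_t$ so far, including this one;
- a *gap*, the time since the previous request to $x_t$, or $\infty$ if there is none.

An expert declares each request *eligible* or not. The cache starts empty. A request to a resident object is a hit and makes that object the most recent, whether or not the request is eligible. An eligible miss admits the object, evicting least recently used objects until it fits. An ineligible miss changes nothing. We write $H_e(C)$ for the fraction of requests that hit under expert $e$ at capacity $C$.

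**Knobs.** For the expert $(f,s)$, a request is eligible if its count exceeds $f$ and its size is at most $s$. We take $s\le C$. For the recency expert $r$, a request is eligible if its gap is at most $r$. Darwin does not spell out its recency rule. Ours is the cache-on-second-hit rule [11] with a time limit.

### 2.2 Objectives

We study two tasks.

**$(\varepsilon,\eta)$-prediction.** After the last request, and from memory alone, produce estimates such that
$$H_e(C)-\varepsilon\ \le\ \hat H_e\ \le\ H_e((1+\eta)C)+\varepsilon\qquad\text{for every expert }e.$$

**$(\varepsilon,\eta)$-selection.** Return an expert $\hat e$ such that
$$H_{\hat e}((1+\eta)C)\ \ge\ \max_e H_e(C)-\varepsilon .$$

We count working memory only. The thresholds are read-only input. Counts and gaps are free, since a server must maintain them to run even one expert that tests them. A *word* has $b$ bits, enough for an ID, a size, a time, $n$, $C$ or $K$. Algorithms may be randomized and, unless stated otherwise, must succeed with probability at least $2/3$.

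## 3 MOTIVATION

### 3.1 Requirements, and Existing Approaches

We would like a method that *(R1)* handles admission thresholds, *(R2)* has a guarantee on every trace, and *(R3)* uses memory polylogarithmic in both the capacity and the number of experts.

| Method | R1 | R2 | R3 |
|---|---|---|---|
| Shadow caches | ✓ | ✓ | ✗ |
| One miniature simulation per expert [19] | ✓ | ✗ | ✗ |
| Pairwise neural predictors [4] | ✓ | ✗ | ✗ |
| Streaming hit-rate curves [8] | ✗ | ✓ | n/a |
| Finch (frequency and size, with slack) | ✓ | ✓ | ✓ |

*Table 1: Ways to compare experts.*

### 3.2 Two Kinds of Knobs

Call an expert **sticky** if, once a request is eligible, every later request to the same object is eligible. Every $(f,s)$ expert is sticky, because sizes are fixed and counts only grow. Under a sticky expert, whether a request hits depends only on the stretch of trace since the previous request to that object. We can therefore examine a few requests in isolation.

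A recency expert is not sticky. Suppose an object is now requested only at gaps longer than $r$. If it is resident, these requests can keep it resident. If it is absent, they never bring it in. The cache can thus preserve one bit per slot indefinitely, and the request attributes do not reveal these bits.

## 4 FINCH DESIGN

A *chain* is a list of sticky experts $e_1,\dots,e_m$ in which every request eligible for $e_j$ is eligible for $e_{j+1}$. Fixing $f$ and increasing $s$ gives a chain. The *level* $\ell_t$ of request $t$ is the least $j$ for which it is eligible, or $m+1$ if there is none.

Finch predicts all hit rates along a chain with one small sketch. It then selects an expert by examining only a few chains.

### 4.1 Predicting Along a Chain

**Probes.** A probe picks a uniformly random request and watches the trace until the same object returns. The return is a hit for $e_j$ exactly when the chosen request was eligible and the distinct objects eligible in the meantime fit in the cache. Their total size grows with $j$, so the probe only has to locate the level at which they overflow.

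**Rounded sizes.** Let $u$ be the largest power of two not exceeding $\max\{1,\eta^2C/64\}$. Each probe draws $d$ independent hash functions $h_1,\dots,h_d$. Each maps IDs to pairwise independent uniform values in $\{0,\dots,u-1\}$. Define the weights
$$w_i(x)=u\left\lfloor\frac{z(x)+h_i(x)}{u}\right\rfloor .$$
A weight is an unbiased estimate of the size. Few objects of positive weight are needed to overflow the cache, and the probe keeps only those of lowest level.

**Algorithm 1: One probe on one chain**

For $t=1,\dots,n$:

1. With probability $1/t$, *restart*: set $\mathit{target}=x_t$ and $\mathit{base}=\ell_t$, mark the probe open, empty the tables $T_1,\dots,T_d$, and set every cutoff $J_i=m+1$.
2. If there was no restart and $x_t=\mathit{target}$, mark the probe closed.
3. If the probe is open, then for each $i\le d$:
   - If $w_i(x_t)>0$ and $\ell_t<J_i$, store $x_t$ in $T_i$ with its weight and level $\ell_t$, replacing any earlier entry for $x_t$.
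   - While the weight of $T_i$ exceeds $(1+\eta/2)C$, set $J_i$ to the largest level in $T_i$ and delete all entries of that level.

At the end, the probe *votes for* $e_j$ if it is closed and $\mathit{base}\le j<\operatorname{median}(J_1,\dots,J_d)$.

We take $d$ to be the least odd integer that is at least $8\ln(2/\varepsilon)$. We run $k=\lceil2\varepsilon^{-2}\ln(2K/\delta)\rceil$ independent probes per chain, where $\delta$ is the allowed failure probability. The estimate $\hat H_e$ is the fraction of these probes that vote for $e$.

### 4.2 Selecting an Expert

Raising $f$ slightly can increase the hit rate a great deal, by keeping out a flood of objects. It can only decrease the hit rate slightly, because it delays each admission by few requests. Finch therefore groups the frequency thresholds by the value of $\lfloor\log_{1+\varepsilon/3}(f+1)\rfloor$ and keeps the *largest* in each group. It runs Section 4.1 with error $\varepsilon/3$ on the chain of each kept threshold, and returns the expert with the highest estimate.

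**Theoretical Results.** Let $\varepsilon,\delta\in(0,1/2]$ and $\eta\in(0,1]$, and put
$$Q=\varepsilon^{-2}\eta^{-2}\log(1/\varepsilon)\log(K/\delta).$$

**Theorem 1.** *Suppose $K$ sticky experts, none admitting an object larger than $C$, are partitioned into $L$ chains. Finch solves $(\varepsilon,\eta)$-prediction with probability at least $1-\delta$, in one pass and $O(LQ)$ words.*

**Theorem 2.** *Let the experts be all pairs in $\mathcal F\times\mathcal S$, where $\mathcal F\subseteq\{0,\dots,F\}$ and $\mathcal S\subseteq\{1,\dots,C\}$. Finch solves $(\varepsilon,\eta)$-selection with probability at least $1-\delta$, in one pass and $O(\varepsilon^{-1}\log(F+2)\,Q)$ words.*

Both proofs are in Appendix A.1. For fixed $\varepsilon,\eta,\delta$, Theorem 2 uses $O(b^3)$ bits even if every representable threshold pair is an expert.

**Remark.** These bounds describe scaling. Their dependence on $\varepsilon$ and $\eta$ is large, and we do not claim a saving for Darwin's 36 experts at 1% accuracy. We report no experiments. The guarantees concern hit rates on the observed trace, and do not cover future traffic or hardware-dependent metrics.

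## 5 LOWER BOUNDS

We now ask whether Finch can be extended in three directions: to recency, to predicting every expert, and to exact capacity.

### 5.1 Can Recency Be Sketched?

**Theorem 3.** *Let $K\ge1$, $c\ge40$ and $\lambda\ge1$ be integers, and consider the recency experts $r=1,\dots,K$. Every $p$-pass algorithm needs $\Omega(cK/p)$ bits to distinguish these cases:*

- *Yes: some expert has hit rate at least $0.99$ at every capacity in $[c,\lambda c]$.*
- *No: every expert has hit rate at most $0.01$ at every capacity in $[c,\lambda c]$.*

*The hidden constant is absolute, and the traces have length polynomial in $\lambda,c,K$. The bound holds under either of the following restrictions:*

*(a) All objects have size 1.*

*(b) Provided $K<\lfloor c/4\rfloor$: sizes are 1 or 2, exactly one request arrives per time unit, and no object receives more than a $5/c$ fraction of the requests.*

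*For $K\ge2$ and unit sizes, the same bound holds for $(1/4,\eta)$-selection at capacity $c$, for every $\eta\ge0$.*

The proof (Appendix A.2) stores $\Omega(c)$ independent bits in each expert's cache and computes on them with evictions.

Running $\lceil K/p\rceil$ shadow caches per pass uses $O(c\lceil K/p\rceil)$ words. The bound is thus tight up to the word length for every $p\le K$. The case $K=1$ shows that no miniature simulation of $o(c)$ bits is accurate on all traces for LRU behind a time-limited second-hit filter. Part (b) shows that the obstacle does not depend on idle periods or on a single very popular object.

There is also a design consequence. Suppose the server supplies the *smallest gap so far* and the knob tests that value. This is a different policy, and it is sticky. Its $K$ thresholds form one chain, so Theorem 1 predicts all of them in $O(Q)$ words.

### 5.2 Is Prediction as Cheap as Selection?

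**Theorem 4.** *For every $m\ge2$ and $\eta\ge0$, there are a capacity and an $m\times m$ grid of $(f,s)$ experts for which one-pass $(1/4,\eta)$-prediction needs $\Omega(m)$ bits. The capacity and trace length are polynomial in $m$ and $1+\eta$.*

The grid splits into $m=\sqrt K$ chains, so Theorem 1 is tight up to polylogarithmic factors for fixed $\varepsilon\le1/4$, $\eta$ and $\delta$. A method that predicts every expert before choosing one cannot match Theorem 2.

### 5.3 Is the Slack Necessary?

**Theorem 5.** *For every $K\ge2$, there are a capacity and $K$ size thresholds, with $f=0$, for which one-pass $(1/10,0)$-selection needs $\Omega(K)$ bits. The capacity and trace length are $O(K^2)$.*

Theorems 4 and 5 are proved in Appendix A.3.

## 6 RELATED WORK

**Tuning Admission.** AdaptSize [3] tunes a size parameter with a Markov model of the traffic. Darwin [4] supports several knobs through learned predictors. Neither gives a guarantee for arbitrary traces or bounds the memory that such a guarantee requires.

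**Evaluating Many Caches at Once.** Mattson et al. [12] evaluate LRU at all capacities in one pass. Our Lemma 6 is their stack property applied to the eligible requests. SHARDS [18], miniature simulations [19] and Kosmo [15] reduce the cost through sampling or shared metadata, with accuracy established experimentally.

The closest theoretical work is that of Drudi et al. [8]. They approximate the hit-rate curve of plain LRU in sublinear space, allowing error in both hit rate and capacity, and they prove space lower bounds. Their caches have no admission rule. To our knowledge, ours are the first space bounds for choosing admission thresholds.

**Techniques.** Sampling a request and waiting for its reuse comes from processor cache profiling [2, 14]. Algorithm 1 combines this with reservoir sampling [17] and size-dependent sampling [9]. Using one sample for nested sets is in the spirit of all-distances sketches [5].

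Reductions from set disjointness are standard in streaming [1], and memory bounds for generic experts appear in [16]. Theorem 3 additionally charges for the contents of each expert's cache. Monniaux and Touzeau [13] encode Boolean registers in FIFO and pseudo-LRU caches to prove hardness of program analysis. Our encoding uses true LRU and works at many capacities simultaneously.

## 7 CONCLUSION

The memory needed to choose an admission expert depends on what the knobs test. With frequency and size, counts that are never reset, and fixed error and capacity slack, a polylogarithmic sketch replaces every shadow cache. With recency, no method improves on shadow caches by more than a logarithmic factor in the worst case. Probabilistic admission, as used in AdaptSize, is covered by neither result and remains open.

## A APPENDIX

### A.1 Proofs of Theorems in Section 4

Let $t^+$ be the next request to $x_t$, if there is one. Let $D_t(e)$ be the total size of the distinct objects with an $e$-eligible request in $[t,t^+)$. Set $D_t(e)=\infty$ if $t^+$ does not exist or $t$ is not $e$-eligible.

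#### A.1.1 Hits of Sticky Experts

**Lemma 6.** *If $e$ is sticky and no $e$-eligible object is larger than $C'$, then $H_e(C')=\frac1n|\{t:D_t(e)\le C'\}|$.*

**Proof:** Every hit is $t^+$ for a unique $t$. By stickiness, an ineligible request concerns an object that has never been admitted, so it changes nothing. In particular, $t^+$ misses if $t$ is ineligible.

Suppose $t$ is eligible, so $x_t$ is the most recent resident just after $t$. While $x_t$ stays resident, no object with a later eligible request can be evicted. So if $x_t$ survives until $t^+$, all objects counted by $D_t(e)$ are resident together, and $D_t(e)\le C'$.

If $x_t$ is evicted before $t^+$, it is the oldest resident at that moment and the incoming object does not fit. The residents and the incoming object are all counted by $D_t(e)$, so $D_t(e)>C'$. ∎

#### A.1.2 Proof of Theorem 1

The last restart of a probe is at $t$ with probability $\frac1t\prod_{v=t+1}^n(1-\frac1v)=\frac1n$, independently of its hash functions. Condition on this $t$.

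**What the tables store.** Fix $i$. While the probe is open, assign each object seen since $t$ the level of its latest request. By stickiness, this level never increases. Let $W(j)$ be the total $w_i$-weight of these objects with level at most $j$. It is nondecreasing in $j$ and over time. Put $\Theta=(1+\eta/2)C$. After each request:

- $T_i$ holds exactly the positive-weight objects with level below $J_i$, and has weight at most $\Theta$;
- $W(j)>\Theta$ whenever $J_i\le j\le m$.

Indeed, the storing step keeps the contents of $T_i$ correct. The loop lowers $J_i$ to a level $j$ only when the table's weight, which then equals $W(j)$, exceeds $\Theta$. Monotonicity preserves that inequality afterwards. Hence, for $j\le m$,
$$j<J_i\iff W(j)\le\Theta. \tag{1}$$

**Accuracy of one table.** If $D=D_t(e_j)$ is infinite, the probe does not vote for $e_j$. Suppose $D$ is finite, and consider $W(j)$ when the probe closes.

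Let $\rho=(z(x)\bmod u)/u$. The weight $w_i(x)$ rounds $z(x)$ up to a multiple of $u$ with probability $\rho$, and down otherwise. Its mean is $z(x)$ and its variance is $u^2\rho(1-\rho)\le u\,z(x)$. The variance is zero if $u=1$, and otherwise $u\le\eta^2C/64$. Pairwise independence gives
$$\mathbb E\,W(j)=D,\qquad \operatorname{Var}W(j)\le\eta^2CD/64 .$$

If $D\le C$, then $\Theta-D\ge\eta C/2$, and Chebyshev's inequality gives $\mathbb P(W(j)>\Theta)\le1/16$.

If $D>(1+\eta)C$, then $D-\Theta\ge\frac{\eta D}{2(1+\eta)}\ge\eta D/4$, so $\mathbb P(W(j)\le\Theta)\le C/(4D)\le1/4$.

**Accuracy of the votes.** By (1), taking the median cutoff is a majority decision among the $d$ tables. In each of the two cases above, Hoeffding's inequality [7] bounds its error by $e^{-d/8}\le\varepsilon/2$. Averaging over $t$ and applying Lemma 6 at both capacities,
$$H_{e_j}(C)-\tfrac\varepsilon2\ \le\ \mathbb P(\text{the probe votes for }e_j)\ \le\ H_{e_j}((1+\eta)C)+\tfrac\varepsilon2 .$$
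The average of $k$ independent votes differs from this probability by more than $\varepsilon/2$ with probability at most $2e^{-k\varepsilon^2/2}\le\delta/K$. A union bound over the experts proves correctness.

**Memory.** Every entry has weight at least $u>\eta^2C/128$, so a table never has more than $192/\eta^2+1$ entries. A hash function takes $O(1)$ words: use $\log_2u$ bits of a random affine map over $\mathbb F_{2^b}$. The total is $O(Lkd/\eta^2)=O(LQ)$ words. ∎

#### A.1.3 Proof of Theorem 2

**Lemma 7.** *For $f\le f'$, we have $H_{(f',s)}(C)\ge H_{(f,s)}(C)-\frac{f'-f}{f+1}$.*

**Proof:** Suppose $D_t(f,s)\le C$. If the count of $t$ exceeds $f'$, then $t$ is still eligible for $(f',s)$, and $D_t(f',s)\le D_t(f,s)$. So only requests with count in $(f,f']$ can drop out of the set in Lemma 6. Each object has at most $f'-f$ such requests, and at most $n/(f+1)$ objects have any. ∎

Let $(f,s)$ be a best expert at capacity $C$, and let $f'$ be the threshold kept from the group of $f$. Then $f+1\le f'+1\le(1+\varepsilon/3)(f+1)$. On the success event of Theorem 1 with error $\varepsilon/3$, Lemma 7 gives
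$$H_{\hat e}((1+\eta)C)\ge\hat H_{\hat e}-\tfrac\varepsilon3\ge\hat H_{(f',s)}-\tfrac\varepsilon3\ge H_{(f',s)}(C)-\tfrac{2\varepsilon}3\ge H_{(f,s)}(C)-\varepsilon .$$
There are $O(\varepsilon^{-1}\log(F+2))$ groups, each contributing one chain. ∎

### A.2 Proof of Theorem 3

Sizes are integers, so we may round capacities down. "Every cache" below means the cache of every expert $r\in[K]=\{1,\dots,K\}$ at every integer capacity in $[c,\lambda c]$.

#### A.2.1 Computing with Evictions

We use $(\lambda-1)c$ *ballast* objects and $3c$ *working* objects, all of size 1. For part (b) we add one object $X$ of size 2. Traces are built from three blocks.

- **touch$(x)$** lasts $K+1$ time units and requests $x$ at its end. The gap exceeds $K$. It refreshes $x$ wherever $x$ is resident, and admits it nowhere.
- **offer$(x,j)$**, for $1\le j\le K+1$ and $x$ resident nowhere, lasts $2K+2$ time units. It requests $x$ once $j$ units before its end and again at its end. The first request has no effect. The second admits $x$ exactly for the experts $r\ge j$.
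- **arrange$(y_1,\dots,y_i)$** touches $y_1,\dots,y_i$ in order, and then touches all the other objects named above. No cache changes its contents. In every cache, the resident members of the list become the oldest objects, in the listed order.

The trace begins by offering all ballast objects and then $c$ working objects, each with $j=1$. Every cache is now full. It holds these $c$ working objects, which we call *spares*, and ballast fills its remaining space. Every later eviction will remove an object listed in the preceding arrange, and ballast is never listed. This is why extra capacity has no effect.

A *bit* is a function $\alpha:[K]\to\{0,1\}$. A pair $(x,\bar x)$ of working objects *stores* $\alpha$ if the caches of expert $r$ hold only $x$ from the pair when $\alpha(r)=1$, and only $\bar x$ when $\alpha(r)=0$.

Between operations, we maintain the following invariant. Some $q$ bits are stored on disjoint pairs, and $c-q$ other working objects are spares, resident everywhere. Every cache is full and holds nothing else except its ballast.

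To **insert** means to perform offer$(x,1)$ on an unused working object, which becomes a spare. At most $2c$ working objects are in use between operations, so enough unused ones are available. We always choose spares and unused objects by least index.

**Lemma 8.** *If at least five spares are present, each operation below can be performed with $O(\lambda c)$ requests while preserving the invariant and all other bits.*

1. *Load$(j)$: create the bit $[r\ge j]$, for $1\le j\le K+1$.*
2. *Negate a bit.*
3. *Erase a bit.*
4. *Compare: replace bits $\alpha,\beta$ by $\alpha\wedge\beta$ and $\alpha\vee\beta$.*
5. *Copy a bit. Only this operation needs $X$.*

**Proof:** *Load.* For a spare $y$, perform arrange$(y)$ and then offer$(x,j)$ with $x$ unused. Experts $r\ge j$ replace $y$ by $x$. So $(x,y)$ stores $[r\ge j]$.

*Negate.* Exchange the names in the pair. No requests are needed.

*Erase.* Perform arrange$(x,\bar x)$ and insert. Each cache evicts the member of the pair that it holds.

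*Compare.* Let $(x,\bar x)$ store $\alpha$, let $(y,\bar y)$ store $\beta$, and let $v,v'$ be spares. Perform arrange$(x,y,v)$ and insert. The first resident of the list is evicted:

| $\alpha$ | $\beta$ | Before | After |
|---|---|---|---|
| 1 | 1 | $x,y,v$ | $y,v$ |
| 1 | 0 | $x,v$ | $v$ |
| 0 | 1 | $y,v$ | $v$ |
| 0 | 0 | $v$ | none |

Thus $x$ is gone, $y$ is resident iff $\alpha\wedge\beta$, and $v$ is resident iff $\alpha\vee\beta$. Next perform arrange$(\bar x,\bar y,v')$ and insert. By the same table, $\bar x$ is gone, $\bar y$ is resident iff $\neg(\alpha\vee\beta)$, and $v'$ is resident iff $\neg(\alpha\wedge\beta)$. So $(y,v')$ stores $\alpha\wedge\beta$ and $(v,\bar y)$ stores $\alpha\vee\beta$.

*Copy.* Let $(x,\bar x)$ store $\alpha$, and let $y_1,y_2,y,v,v'$ be spares. There are four steps.

- Perform arrange$(y_1,y_2)$ and offer$(X,1)$. Every cache replaces $y_1,y_2$ by $X$.
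- Perform arrange$(x,X)$ and insert. If $\alpha=1$, this evicts $x$. If $\alpha=0$, it evicts $X$ and leaves one unit free.
- Perform arrange$(y)$ and insert. If $\alpha=1$, this evicts $y$. If $\alpha=0$, it uses the free unit.
- Perform arrange$(X,v,v')$ and insert twice. If $\alpha=1$, only $X$ is evicted. If $\alpha=0$, both $v$ and $v'$ are evicted.

Every cache is full again, and both $(v,\bar x)$ and $(v',y)$ store $\alpha$. ∎

The parameter $j$ of a load changes only the time of the first request in one offer. It does not affect which objects are requested, their counts, or the time of any object's latest request at the end of the operation.

#### A.2.2 The Reduction

In set disjointness, Alice and Bob hold subsets of an $N$-element universe and must decide whether they intersect. Every randomized protocol with error at most $1/3$ exchanges $\Omega(N)$ bits [10].

Let $w=\lfloor c/2\rfloor$, and let their sets be $A,B\subseteq[K]\times[w]$. For $Z\in\{A,B\}$ and a pair $(i,h)$, define
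$$\chi^Z_{i,h}=[r\ge j]\wedge\neg[r\ge i+1],\qquad j=\begin{cases}i&\text{if }(i,h)\in Z,\\ i+1&\text{otherwise.}\end{cases}$$
This bit equals 1 exactly when $r=i$ and $(i,h)\in Z$. It takes two loads, a negation, a comparison and an erasure to create. The input affects only one load parameter.

**Alice's part.** She initializes the caches and creates zero bits $\rho_1,\dots,\rho_w$ with Load$(K+1)$. For every pair $(i,h)$ in a fixed order, she replaces $\rho_h$ by $\rho_h\vee\chi^A_{i,h}$, erasing the other output of the comparison. Afterwards, $\rho_h(r)=1$ iff $(r,h)\in A$.

**Bob's part.** He creates a zero bit $\alpha$. For every pair $(i,h)$, he compares $\rho_h$ with $\chi^B_{i,h}$. He keeps the OR as the new $\rho_h$. He replaces $\alpha$ by its OR with the other output, $\rho_h\wedge\chi^B_{i,h}$, erasing the leftover bit.

This step can change $\rho_h$ only at $r=i$, and the pair $(i,h)$ is processed once. Each step therefore reads the value that Alice wrote. At the end,
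$$\alpha(r)=1\iff(r,h)\in A\cap B\text{ for some }h. \tag{2}$$
At most $w+3$ bits are stored at any time, so Lemma 8 applies throughout.

**Part (a).** Let $N_0$ be the number of requests so far, and let $(x,\bar x)$ store $\alpha$. Bob appends $99N_0$ touches of $x$. They all hit if $\alpha(r)=1$ and all miss otherwise, at every capacity. By (2), intersecting sets give a Yes trace and disjoint sets give a No trace. The length is $O(\lambda c^2K)$.

Alice's input affects only load parameters. Bob can therefore generate his requests, including their times, counts and gaps, without knowing $A$. The players simulate a $p$-pass algorithm with $M$ bits of memory by exchanging its state $2p-1$ times. Hence $(2p-1)M=\Omega(Kw)$, which gives $M=\Omega(cK/p)$.

**Part (b).** Fill each idle time unit with a request to a new unit-size object, whose ID is determined by that time. These requests have infinite gap and change no cache.

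After obtaining (2), Bob copies $\alpha$ until $g=\lfloor c/4\rfloor$ pairs store it. At most $w+g\le3c/4$ bits are then stored, so enough spares remain. He waits $K+1$ time units, which are also filled.

Let $N_0$ be the number of requests so far. Bob requests the first members of the $g$ pairs cyclically, one per time unit, for $100cN_0$ cycles. Since $g>K$, none of these requests is eligible. They all hit if $\alpha(r)=1$ and all miss otherwise. Each object's share of the trace is at most
$$\frac1g+\frac1{100c}\le\frac4{c-3}+\frac1{100c}\le\frac5c .$$
The communication argument is unchanged.

**Selection.** Let $K\ge2$ and $\lambda=\lceil1+\eta\rceil$. Restrict $A$ and $B$ to $\{2,\dots,K\}\times[w]$, a universe of size at least $Kw/2$. In part (a), Bob also creates $\beta=\neg[r\ge2]$. With $N_0$ the length so far, he ends with $66N_0$ touches of the first object storing $\alpha$ and $33N_0$ touches of the first object storing $\beta$.

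At every capacity, expert 1 has hit rate in $[0.33,0.34]$. Any other expert has hit rate at least $0.66$ if $\alpha(r)=1$, and at most $0.01$ otherwise. A valid $(1/4,\eta)$-selection therefore returns expert 1 exactly when the sets are disjoint. ∎

### A.3 Proofs of Theorems 4 and 5

#### A.3.1 Proof of Theorem 4

Let $\lambda=\lceil1+\eta\rceil$ and $C=100\lambda m(m+1)$. The frequency thresholds are $1,\dots,m$. The size thresholds are $s_i=C-m+i>C/2$ for $i\in[m]$. Write $e_i=(i,s_i)$ for the diagonal experts.

Given $A\subseteq[m]$, build a trace of $50m$ rounds. Each round has two parts:

- For each $i\in A$, take $2\lambda$ new objects of size $s_i$ and request each $i+1$ times.
- Request each of $C$ unit-size objects once. These objects are the same in every round.

The first part has at most $C/50$ requests. A large object created for $i'$ has an $e_i$-eligible request iff $s_{i'}\le s_i$ and $i'+1>i$, that is, iff $i'=i$. In that case only its last request is eligible.

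If $i\notin A$, expert $e_i$ admits only the unit-size objects, and they all hit from round $i+2$ onward. This covers at least $48m$ rounds, so $H_{e_i}(C)\ge0.96/1.02>0.9$.

If $i\in A$, eligible objects of total size $2\lambda s_i>(1+\eta)C$ separate consecutive requests to each unit-size object. No large object is requested after its admission. By Lemma 6, $H_{e_i}((1+\eta)C)=0$.

Valid estimates thus reveal $A=\{i:\hat H_{e_i}<1/2\}$. Some fixing of the algorithm's randomness succeeds on at least $\frac23 2^m$ sets $A$. These sets must leave distinct memory states, so the memory has at least $m-1$ bits. ∎

#### A.3.2 Proof of Theorem 5

In augmented indexing, Alice holds $a\in\{0,1\}^m$, and Bob holds $j\in[m]$ together with $a_1,\dots,a_{j-1}$. If Bob recovers $a_j$ from a single message with probability $2/3$, the message needs $\Omega(m)$ bits [6].

Let $m=K-1$, $P=2m(m+2)$ and $C=3P/2$. The size thresholds are $s_i=2i+1$ for $0\le i\le m$. One request arrives per time unit.

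Alice requests $P$ distinct unit-size objects, followed by one new object of size $2i+a_i$ for each $i\in[m]$. Bob continues in three steps:

- He requests $P/2-2j-\sum_{i<j}(2i+a_i)\ge0$ new unit-size objects.
- He repeats Alice's first $P$ requests in order.
- He requests a new object of size $s_j$ exactly $P/2+1$ times.

Bob knows the counts and gaps of all his requests, and $n\le4P$.

For each of the first $P$ requests, $D_t$ is below $C$ at thresholds $s_i$ with $i<j$. It equals $C+a_j$ at $s_j$, and exceeds $C$ for $i>j$. The last object contributes $P/2$ hits exactly when $i\ge j$. By Lemma 6, the hit counts are:

| | $i<j$ | $i=j$ | $i>j$ |
|---|---|---|---|
| $a_j=0$ | $P$ | $3P/2$ | $P/2$ |
| $a_j=1$ | $P$ | $P/2$ | $P/2$ |

Since $P/2\ge n/8>n/10$, a valid $(1/10,0)$-selection returns $s_j$ exactly when $a_j=0$. The memory state after Alice's requests is therefore a message that solves augmented indexing, and it has $\Omega(K)$ bits. ∎
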